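# Uniform efficiency of deep linear networks with and without thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**:

Adding layers to a linear network lowers its learning coefficient, but only when the true matrix has low rank. We ask whether this gain is paid for at nearby true parameters, by a generalization error above that of the regular linear model.

We determine exactly which networks never pay such a price, for hidden layers at least as wide as the input and output and for priors invariant under rotations of the output. The answer depends on the hidden thresholds (biases), although they affect neither the learning coefficient nor its order. Without them, a network with $M$ inputs, $N$ outputs and hidden width $H\le M+N-2$ gains for free at every depth if and only if $H\ge M+N/3$. With them, every gain due to additional layers has a price, which the prior can make arbitrarily large.

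## 1 Introduction

Aoyagi [1] computed the learning coefficient $\lambda$ of deep linear networks with thresholds. The thresholds add half the number of outputs to $\lambda$, and the output threshold alone accounts for this. Since $\lambda$ decreases with depth, [1] concludes that deeper networks learn more efficiently.

The improvement occurs on a set of true parameters of measure zero, and there are two classical examples of this situation. Hodges' estimator gains at one point and loses heavily at distance of order $1/\sqrt n$ from it. Stein's estimator gains and loses nowhere. Which of the two does a deep network resemble, and are the hidden thresholds as harmless as the formula for $\lambda$ suggests?

In this paper, we answer both questions. Near a true matrix of low rank, the network behaves as a mixture of linear models shaped like a Young diagram (Theorems 2 and 3). From the diagram we obtain a necessary and sufficient condition for the absence of any loss, first without hidden thresholds (Theorems 4 and 5) and then with them (Theorem 6). Finally, we show that depth can cause a loss even for weight decay priors (Theorem 7).

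## 2 Bayesian learning theory

We use the model of [1, Section 4], with layer indices written as subscripts. Let $L\ge2$, let $H_1=N$ be the number of outputs, and let $H_{L+1}=M$ be the number of inputs. Throughout,
$$H_s\ge\max(M,N)\qquad(2\le s\le L).$$
The parameters are matrices $A_s$ of size $H_s\times H_{s+1}$ and thresholds $B_s\in\mathbf R^{H_s}$, for $1\le s\le L$. The output is $Wx+b$ plus standard Gaussian noise, where
$$W=A_1\cdots A_L,\qquad b=B_1+A_1\beta,\qquad \beta=B_2+A_2B_3+\cdots+A_2\cdots A_{L-1}B_L .$$
The network *without hidden thresholds* is obtained by fixing $B_2=\cdots=B_L=0$. In both models, $\omega=(W,b)$ ranges over $\mathbf R^d$ with $d=N(M+1)$. The input $x$ is bounded, with mean zero and identity covariance (see Remark 1).

A prior $\varphi$ is a compactly supported $C^\infty$ density on the parameters.

- It is *isotropic* if it is invariant under $(A_1,B_1)\mapsto(QA_1,Q'B_1)$ for all $Q,Q'\in O(N)$.
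- It *covers* $\omega_0=(W_0,b_0)$ if it is positive at some parameter that realizes $\omega_0$ and has $\operatorname{rank}A_s=\operatorname{rank}W_0$ for all $s$.

Let $G_n(\omega^*)$ be the Bayes generalization error for $n$ samples when $\omega^*$ is true. This is the expected Kullback–Leibler divergence from the true distribution to the predictive distribution.

**Definition 1.** For $\omega_0$ covered by $\varphi$ and $\eta\in\mathbf R^d$, put
$$\lambda(\omega_0;\eta)=\lim_{n\to\infty}nG_n(\omega_0+\eta/\sqrt n).$$
The network is *uniformly efficient* if $\lambda(\omega_0;\eta)\le d/2$ for every isotropic prior, every $\omega_0$ covered by it, and every $\eta$.

The limit exists by Theorem 3, and $\lambda(\omega_0;0)$ is the learning coefficient [13]. The regular model, parametrized by $\omega$ itself, has the value $d/2$ for all $\eta$. Thus uniform efficiency is local asymptotic minimaxity. Remark 2 explains why isotropy is imposed.

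The learning coefficient was found by Aoyagi and Watanabe [3] for $L=2$, and by Aoyagi [1, 2] in general. Pepin Lehalleur and Rimányi [10] identified it with half a codimension, given by an integer program. Tian [12] studied the constant term of the free energy for Gaussian weights and zero target. These results concern a fixed true parameter.

True parameters at distance $1/\sqrt n$ from a singularity were considered by Watanabe and Amari [14], for one hidden unit. They proved that the regular model is dominated when the weight vector has dimension at least four, and found that this can fail in lower dimension. Nakajima and Watanabe [9] related the variational Bayes solution for $L=2$ to James–Stein shrinkage.

The use of superharmonic priors is due to Stein [11], and mixing them to shrink toward several subspaces is due to George [5]. Matsuda and Komaki [7] and Matsuda and Strawderman [8] treated powers of $\det W^TW$. We use the matrix Laplacian of [8], and Lemma 3 extends that computation from rectangles to Young diagrams. To our knowledge, $\lambda(\omega_0;\eta)$ has not been compared with $d/2$ for any deep network.

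## 3 Log canonical threshold and tangent measure

Measures converge in the vague sense, that is, against compactly supported continuous functions. A Radon measure $\mu$ has *degree* $k$ if $\mu(tE)=t^k\mu(E)$ for all $t>0$.

**Definition 2.** Let $\pi$ be the prior distribution of $\omega$, and let $V(\varepsilon)=\varepsilon^{2\lambda}(\log 1/\varepsilon)^{\theta-1}$ with $\lambda>0$ and $\theta\ge1$. Suppose that
$$\mu_\varepsilon(E)=\pi(\omega_0+\varepsilon E)/V(\varepsilon)$$
converges to a measure $\mu\ne0$ as $\varepsilon\to0$. We call $\mu$ the *tangent measure* at $\omega_0$. It has degree $2\lambda$.

For any nonzero $\mu$ of positive degree, define
$$m(Y)=\int e^{-|Y-\zeta|^2/2}\mu(d\zeta),\qquad \mathcal R(\mu,\eta)=\tfrac12E\,|Y+\nabla\log m(Y)-\eta|^2,\qquad Y\sim\mathcal N(\eta,I).$$
Here $Y+\nabla\log m(Y)$ is the posterior mean of $\zeta$.

**Theorem 1.** If $\mu$ is the tangent measure at $\omega_0$, then $\lambda(\omega_0;\eta)=\mathcal R(\mu,\eta)$.

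(Proof)

For small $\varepsilon$ and all $t\ge1$, the convergence and the form of $V$ give
$$\mu_\varepsilon(|\zeta|\le1)\ge c,\qquad \mu_\varepsilon(|\zeta|\le t)\le Ct^{2\lambda}.\tag{1}$$
Put $\varepsilon=n^{-1/2}$ and $\zeta=\sqrt n(\omega-\omega_0)$. Let $|\cdot|_n$ be the empirical $L^2$ norm on affine functions. It is within a factor 2 of $|\cdot|$, except on an event of exponentially small probability. This event can be ignored, because the divergence is bounded.

The posterior of $\zeta$ is proportional to $e^{-|\zeta-Y_n|_n^2/2}\mu_\varepsilon(d\zeta)$, where $Y_n$ is the least squares estimate. Given the inputs, $Y_n$ is Gaussian with mean $\eta$, and its covariance is bounded and tends to $I$. Write $\langle\cdot\rangle$ for the posterior mean. Splitting the integral at $|\zeta|=16(1+|Y_n|)$ and using (1), we get
$$\langle|\zeta|^p\rangle\le C_p(1+|Y_n|)^p.\tag{2}$$
Hence $\langle\zeta\rangle$ converges to $Y+\nabla\log m(Y)$ in law, together with all moments.

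Fix $x$, and let $\delta$ be the difference between the output of $\omega$ and the true output. It is bounded. Put $u=\langle e^{z\cdot\delta-|\delta|^2/2}\rangle$ for a standard Gaussian vector $z$. The divergence at $x$ is $E_z[u-1-\log u]$, and
$$u^{-1}\le Ce^{C|z|},\qquad |u-1-z\cdot\langle\delta\rangle|\le Ce^{C|z|}\langle|\delta|^2\rangle .$$
So the divergence is $\frac12|\langle\delta\rangle|^2+O(\langle|\delta|^3\rangle)$. By (2), $nG_n=\frac12E|\langle\zeta\rangle-\eta|^2+O(n^{-1/2})$.

(Q.E.D.)

**Lemma 1.** Let $\mu\neq0$ have degree $2\lambda>0$.

1. Among such measures, $\mathcal R(\mu,\eta)$ is continuous in $\mu$.
2. If $\mu$ is a mixture of measures with superharmonic densities, then $\mathcal R(\mu,\eta)\le d/2$ for all $\eta$. The inequality is strict if $2\lambda<d$.
3. If $\mu$ has a smooth positive density $f$ near $\eta$ and $\Delta\sqrt f(\eta)>0$, then $\mathcal R(\mu,t\eta)>d/2$ for large $t$.
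4. If $\mu$ is carried by a hyperplane, then $\sup_\eta\mathcal R(\mu,\eta)=\infty$.

(Proof)

The bounds (1) and (2) hold uniformly along a convergent sequence, so dominated convergence gives 1. In case 4, the posterior mean lies in the hyperplane.

Stein's identity [11] reads
$$\mathcal R(\mu,\eta)-\frac d2=E\Big[\frac{\Delta m}{m}-\frac12|\nabla\log m|^2\Big]=2E\,\frac{\Delta\sqrt m}{\sqrt m}.$$
In case 2, $m$ is superharmonic. Homogeneity gives $\Delta m(0)=(2\lambda-d)m(0)$, and this gives strictness.

In case 3, $m(t\xi)$ is proportional to the convolution of $\mu$ with $\mathcal N(0,t^{-2}I)$ at $\xi$. This convolution tends to $f$ in $C^2$ on a small ball around $\eta$. So the last integrand is at least $ct^{-2}$ when $Y/t$ lies in that ball. The complementary event has probability $O(e^{-ct^2})$, and the integrand is $O(1+|Y|^2)$ by (2).

(Q.E.D.)

The next lemma restates Watanabe's asymptotics of the state density [13, Chapter 4].

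**Lemma 2.** Let $P$ be a nonconstant homogeneous polynomial map. Let $\lambda$ and $\theta$ be the real log canonical threshold of $|P|^2$ at $0$ and its order. Then the image of $dw/V(\varepsilon)$ under $w\mapsto(w,P(w)/\varepsilon)$ converges to a Radon measure $\Lambda$. This measure is carried by $\{P(w)=0\}$ and has degree $2\lambda$ in the second variable. It charges every neighborhood of $\{w=0\}$.

(Proof)

By homogeneity, no point has a smaller threshold than $0$, or the same threshold with a larger order. By Hironaka's theorem [6], we may locally assume that $P=u^ka(u)$ with $a(u)\ne0$, and that the Jacobian is $u^h$ times a unit. A test integral becomes a finite sum of integrals $\int_{u\ge0}\Psi(u,u^k/\varepsilon)u^hdu$, with $\Psi$ continuous and compactly supported.

Write $u=(u',u'')$, where $u'$ consists of the coordinates with $h_j+1=2\lambda k_j$. If there are $\theta$ of them, the integral divided by $V(\varepsilon)$ tends to a positive constant times
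$$\iint\Psi(0,u'',t)\,t^{2\lambda-1}(u'')^{h''-2\lambda k''}dt\,du''.$$
If there are fewer, it tends to $0$. The first case occurs at some point over $w=0$.

(Q.E.D.)

## 4 Multiple-layered neural networks with linear units

Let $r=\operatorname{rank}W_0$, $N'=N-r$ and $M'=M-r$. After orthogonal changes of coordinates, $W_0$ vanishes outside its upper left $r\times r$ block.

**Definition 3.** List the pairs of integers $(i,s)$ with $1\le s\le L$ and $i\ge H_s$. Order them by increasing *level* $i$, and within a level by decreasing $s$. Select the first $M'$ pairs, and let $e_s$ be the number of selected pairs in layer $s$. Call $s$ *active* if $e_s>0$. Put
$$\rho_s=\sum_{t<s}e_t,\qquad c_s=H_s-r-\rho_s,\qquad a_s=N'-c_s,\qquad g_r=\sum_se_sa_s .$$
We call $g_r$ the *gain*.

For any nonnegative integers $e_s$ with sum $M'$, the same formulas give
$$\kappa(e):=\sum_se_sc_s=\sum_s\sum_{i=0}^{e_s-1}(H_s+i)-rM'-\binom{M'}2.\tag{3}$$
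So the selection in Definition 3 minimizes $\kappa$. Among all minimizers, it makes every $\rho_s$ smallest. If $i_1\le i_2\le\cdots$ are the levels in the list, then
$$g_r=\sum_{j=1}^{M'}(N+j-1-i_j).\tag{4}$$
Each term is nonnegative, since layer 1 supplies the levels $N,N+1,\dots$.

We write $\Theta$ for the lower right $N'\times M'$ block of an $N\times M$ matrix. For a subspace $F\subset\mathbf R^{N'\times M'}$, let $\mathrm{Leb}_F$ be Lebesgue measure on the $N\times M$ matrices with $\Theta\in F$. Put
$$R_s=A_s\cdots A_L,\qquad K_s(A)=\ker R_s.$$
When $W=W_0$, these kernels lie in $\ker W_0=\mathbf R^{M'}$.

**Theorem 2.** For some $\theta\ge1$, the image of $dA$ under $A\mapsto(A,(W-W_0)/\varepsilon)$, divided by $\varepsilon^{NM-g_r}(\log1/\varepsilon)^{\theta-1}$, converges to a Radon measure
$$\Lambda=\int\delta_A\otimes\mathrm{Leb}_F\ \sigma(dA,dF).$$
For $\sigma$-almost all $(A,F)$, we have $W=W_0$, $\dim K_s(A)=M'-\rho_s$, and
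$$F=\{\Theta:\ \Theta K_s(A)\subset J_s\text{ for all active }s\}$$
for some decreasing chain of subspaces $J_s\subset\mathbf R^{N'}$ with $\dim J_s=c_s$. Every factorization of $W_0$ into matrices of rank $r$ lies in the support of the $A$-marginal of $\sigma$.

In suitable orthonormal bases, $F$ is the space of matrices supported on a Young diagram with $e_s$ columns of length $c_s$. In particular, $0\le a_t\le a_s$ for active $t<s$.

(Proof)

*Step 1: coordinates.* Take any integers $0\le\rho_1\le\dots\le\rho_{L+1}$ with $\rho_s\le H_s$. Write
$$A_s=l_s\tilde A_sl_{s+1}^{-1},\qquad l_s=\begin{pmatrix}I&0\\Z_s&I\end{pmatrix},\qquad \tilde A_s=\begin{pmatrix}D_s&E_s&E'_s\\0&X_s&C_s\end{pmatrix},\qquad l_{L+1}=I .$$
Here $D_s$ is invertible of size $\rho_s$, and $X_s$ has $\rho_{s+1}-\rho_s$ columns. The other blocks are unrestricted. Solving successively for $s=L,\dots,1$ shows that the blocks form a chart, with Jacobian $\prod_s|\det D_s|^{H_s-\rho_s}$.

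Suppose that $\operatorname{rank}R_s\ge\rho_s$ for all $s$. Choose an input basis $v_1,\dots,v_M$ such that $R_sv_1,\dots,R_sv_{\rho_s}$ are independent for each $s$, and begin the basis of layer $s$ with these vectors. In these bases, $A$ lies in the chart.

*Step 2: linearization for $r=0$.* Let $\Lambda$ and $\lambda$ be given by Lemma 2 for $P=W$. For any $e$ with sum $M$, put
$$S_e=\{A:\operatorname{rank}R_s=\rho_s\text{ for all }s\}.$$
These sets partition $\{W=0\}$. Work in a chart for $e$.

Put $T_1=I$. Let $T_{s+1}$ be the identity matrix with its first $\rho_s$ rows replaced by those of $T_s\tilde A_s$. By induction, $T_s$ is invertible and
$$T_s\tilde A_s=\begin{pmatrix}I&0&0\\0&X_s&C_s\end{pmatrix}T_{s+1}.$$
With $T=T_{L+1}$, this gives
$$T_sl_s^{-1}R_sT^{-1}=\operatorname{diag}\big(I_{\rho_s},\,[X_s,\ C_sX_{s+1},\ C_sC_{s+1}X_{s+2},\ \dots]\big).\tag{5}$$
So $S_e$ is given by $X=0$, where $X=(X_s)$ has $\kappa(e)$ entries. Let $y$ denote all the other coordinates. For fixed $y$, the matrix
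$$WT^{-1}=[X_1,\ C_1X_2,\ C_1C_2X_3,\ \dots]=:\mathcal L_yX$$
is linear in $X$. The volume of $\{|X|\le\varepsilon\}$ shows that $2\lambda\le\kappa(e)$.

*Step 3: the limit on $S_e$.* Use the variables $(y,X,\bar\Theta)$, where $\bar\Theta=\Theta T^{-1}$. The Jacobian does not depend on $X$. So, before the limit, our measure is a mixture of the measures $\delta_y\otimes(\text{Lebesgue measure on }G)$, where $G$ is the graph of $\mathcal L_y/\varepsilon$.

The mixing measures are locally bounded, since the masses of $\{y\in\text{a compact set},\ |(X,\bar\Theta)|\le1\}$ are bounded. The Grassmannian is compact, so they converge along a subsequence. Hence $\Lambda$ is a mixture of the same form, in which each $G$ is a limit of graphs and has dimension $\kappa(e)$.

Restriction to $X=0$ retains exactly the subspaces $G=0\times F$. For graphs close to such a $G$, the map $\mathcal L_y$ is injective and its image is close to $F$. For active $s$, the spaces $\operatorname{Im}(C_1\cdots C_{s-1})$ are then nested and have dimension $c_s$. Let $J_s$ be their limits along a subsequence. By (5), $F$ has the form stated in the theorem once we return to the variable $\Theta$.

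Comparing degrees, we get $\kappa(e)=2\lambda$ whenever $S_e$ has positive mass. Since $\Lambda\ne0$, it follows that $2\lambda=\min\kappa$ and that only minimizers carry mass.

*Step 4: ties.* Now let $e$ be as in Definition 3. Its $\rho_s$ are the smallest among minimizers, so its charts cover $S_{e'}$ for every minimizer $e'$.

In such a chart, $\Lambda$ has degree $\kappa(e)=2\lambda$ in $(X,\bar\Theta)$ jointly, by Step 3. It also has degree $2\lambda$ in $\bar\Theta$ alone. Therefore it is invariant under $X\mapsto X/2$. Restrict $(y,\bar\Theta)$ to a compact set. The shells $2^{-j-1}<|X|\le2^{-j}$, $j\in\mathbf Z$, then have equal masses, and the sum over $j\ge0$ is finite. So $\Lambda$ is carried by $X=0$. This proves the theorem for $r=0$.

*Step 5: general $r$.* Use Step 1 with every $\rho_s$ equal to $r$. Such charts cover $\{W=W_0\}$ after changes of the hidden bases only. We may replace the coordinates $D_L,E'_L,Z_1$ by the blocks $W_{11},W_{12},W_{21}$, and then
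$$W_{22}=C_1\cdots C_L+W_{21}W_{11}^{-1}W_{12}.$$
The last term is $O(\varepsilon^2)$ on the support of a test function. So the three blocks contribute Lebesgue measure to the limit, and the case $r=0$ applies to $C_1\cdots C_L$, whose widths are $H_s-r$.

When $W=W_0$, the kernel of $C_s\cdots C_L$ contains $K_s(A)$ and has the same dimension. Finally, factorizations of rank $r$ have $C=0$, so they lie in the support by Lemma 2.

(Q.E.D.)

Let $\varphi_b(A)$ be the joint prior density of $(A,b)$. Without hidden thresholds it is $\varphi(A,b)$. With them it is
$$\varphi_b(A)=\int\varphi(A,\ b-A_1\beta,\ B_2,\dots,B_L)\,dB_2\cdots dB_L.\tag{6}$$
It is continuous and compactly supported in $(A,b)$. Theorems 1 and 2 therefore give the following.

**Theorem 3.** If $\varphi$ covers $\omega_0$, then $\lambda(\omega_0;\eta)=\mathcal R(\mu,\eta)$, where
$$\mu=db\otimes\int\varphi_{b_0}(A)\,\mathrm{Leb}_F\ \sigma(dA,dF).\tag{7}$$

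The degree of $\mu$ is $d-g_r$, so $(d-g_r)/2$ is the learning coefficient of [1].

**Remark 1.** Nothing changes for inputs with arbitrary mean $\bar x$ and nonsingular covariance. The covariance is absorbed into $A_L$, which preserves the class of isotropic priors. The substitution $b\mapsto b+W\bar x$ preserves (7).

We will also use (7) for priors that do not cover $\omega_0$. This is harmless when $\mu\ne0$, because we can add a small multiple of an isotropic covering prior and apply Lemma 1(1).

**Lemma 3.** Let $\alpha_1\ge\dots\ge\alpha_p>0=\alpha_{p+1}=\cdots$ be integers with $\alpha_j\le n-j$ for $j\le p$. Consider Lebesgue measure on the matrices with $n$ rows whose $j$th column lies in $\mathbf R^{n-\alpha_j}\times0$. Its average over $O(n)$ has density proportional to
$$f=\prod_{j\le p}t_j^{-\alpha_j},$$
where $t_j$ is the distance of column $j$ from the span of the earlier columns.

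Let $\nabla_j$ be the gradient in column $j$. At a matrix whose first $p$ columns are orthonormal,
$$\nabla_j\cdot\nabla_kf=\delta_{jk}\gamma_j,\qquad \gamma_j=\sum_{i>j}\alpha_i-\alpha_j(n-j-1-\alpha_j).\tag{8}$$
If all $\gamma_j\le0$, then $f$ has a superharmonic extension to the whole space.

(Proof)

Apply Gram–Schmidt to the first $p$ columns. Up to constants, the triangular factor has density $\prod t_j^{n-\alpha_j-j}$ under the given measure, and $\prod t_j^{n-j}$ under full Lebesgue measure. This gives $f$.

Regard $f$ as a function of these $p$ columns. For orthogonal $Q$ and invertible upper triangular $U$,
$$f(Q\Theta U)=f(\Theta)\prod_j|U_{jj}|^{-\alpha_j}.\tag{9}$$
We may therefore compute (8) at the standard unit columns. Taking sign matrices for $Q$ and $U$ shows that the terms with $j\ne k$ vanish.

Write $f=\prod_i(t_1\cdots t_i)^{-(\alpha_i-\alpha_{i+1})}$ and vary only the $j$th column $z$. For $i\ge j$, the product $t_1\cdots t_i$ is the norm of the projection of $z$ onto the coordinates $j,i+1,\dots,n$. Hence
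$$\nabla_j\cdot\nabla_jf=\alpha_j^2-\sum_{i\ge j}(\alpha_i-\alpha_{i+1})(n-i-1)=\gamma_j .$$

By (9), wherever the $p$ columns are independent, the matrix $(\nabla_j\cdot\nabla_kf)$ is congruent to $\operatorname{diag}(\gamma_j)$. If all $\gamma_j\le0$, then $\Delta f\le0$ there. The remaining set is algebraic of codimension $n-p+1$. This is at least 3 because $\gamma_p\le0$, so the set is polar. A nonnegative superharmonic function extends superharmonically across a closed polar set [4, Chapter 5].

(Q.E.D.)

## 5 Networks without hidden thresholds

**Theorem 4.** The network without hidden thresholds is uniformly efficient if and only if the numbers of Definition 3 for $r=0$ satisfy
$$\sum_{t<s}e_ta_t\le(H_s-M-1)\,a_s\qquad\text{for every active }s.\tag{10}$$
In that case, $\lambda(\omega_0;\eta)<d/2$ for all $\eta$ whenever $g_r>0$.

(Proof)

Denote the left side of (10) by $\Gamma_s$. For any $r$, list the columns of the diagram from shortest to longest, and let $\alpha_j$ be the number of boxes missing from column $j$. The last column of an active layer $s$ has $j=M'-\rho_s$, so $N'-j-\alpha_j=H_s-M$. Thus Lemma 3 applies with $n=N'$. Since $\gamma_j$ is constant on columns of equal length,
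$$\gamma_j=\Gamma_s-(H_s-M-1)a_s\qquad\text{on the columns of layer }s .$$

*Sufficiency.* We first show that (10) for $r=0$ implies (10) for every $r$. Suppose that it fails at layer $s$ for some $r>0$. Then $a_s>0$. Since $a_1=0$ and $a_t\le a_s$ for active $t<s$,
$$H_s-M-1<\Gamma_s/a_s\le\rho_s-e_1 .$$
Passing to $r-1$ selects one more pair $(i,u)$, with $i=H_u+e_u\le N+e_1$. If $u\ge s$, neither $\Gamma_s$ nor $a_s$ changes. If $u<s$, then $a_s$ increases by 1 and $\Gamma_s$ increases by
$$a_u+\sum_{u<t<s}e_t=N-i+\rho_s\ge\rho_s-e_1 .$$
In both cases the failure persists, and so it persists down to $r=0$.

For an isotropic prior, the tangent measure is invariant under the group $O(N')$ fixing $\operatorname{Im}W_0$. We may therefore replace each $\mathrm{Leb}_F$ in (7) by its average over this group. Under (10), the averages are superharmonic by Lemma 3. Now apply Lemma 1(2).

*Necessity.* Let $\omega_0=0$ and suppose that $\gamma_j>0$. The first active layer has $0\le a_s=N-H_s\le0$. So $\alpha_M=0$, and $f$ does not depend on column $M$. Let $f_0$ be $f$ with columns $j$ and $M$ exchanged. It does not depend on column $j$.

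Take a matrix whose first $p$ columns are orthonormal and whose column $M$ equals its column $j$. At this matrix,
$$\nabla_j\cdot\nabla_j\sqrt{f_0+\delta f}=\delta\gamma_j/2+O(\delta^2)>0$$
for small $\delta>0$. Composing with a dilation of column $j$ by $t$ multiplies this term of the Laplacian by $t^2$. It turns the function under the root into $f_0+\delta t^{-\alpha_j}f$. For large $t$, Lemma 1(3) shows that the measure $\mu^*$ with this density has $\mathcal R(\mu^*,\eta)>d/2$ for some $\eta$.

It remains to approximate $\mu^*$ by measures (7). Choose $A^0$ in the support of the $A$-marginal of $\sigma$, with the kernel dimensions of Theorem 2. Let $\varphi$ be a bump function at $(A^0,0)$, averaged so as to be isotropic.

The $O(N)$-average of $\mathrm{Leb}_F$ depends only on the flag $(K_s(A))$, and it does so continuously. The flag is continuous where the ranks are constant, and rotations of $A_1$ do not change it. So, as the bump shrinks, the normalized measure (7) tends to the average belonging to the flag of $A^0$. Rotating $A^0_L$ on the right moves this flag to any position. Thus a sum of two bumps approximates $\mu^*$, and Lemma 1(1) completes the proof.

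(Q.E.D.)

Let $\tau_k(n)=\sum_{i<j}n_in_j$, where $n_1\le\dots\le n_k$ are nonnegative integers with sum $n$ that differ by at most one.

**Theorem 5.** Let all hidden widths equal $H$, and put $D=M+N-H$. If $D\le1$, there is no gain. If $D\ge2$, then $g_0=\tau_L(D)$, and the network without hidden thresholds is uniformly efficient if and only if
$$\tau_{L-1}(n)\le(H-M-1)\,n,\qquad n=D-\lceil D/L\rceil .$$
This holds for $L=2$ if and only if $H\ge M+1$. It holds for all $L$ if and only if $H\ge M+N/3$.

(Proof)

The case $D\le1$ follows from (4). Otherwise, let $n_1\le\dots\le n_L$ be the balanced partition of $D$. Then
$$e_1=H-N+n_1,\qquad e_s=n_s\ \ (s\ge2),\qquad a_s=\sum_{t<s}n_t,\qquad \Gamma_s=\sum_{t<u<s}n_tn_u .$$
We have $\Gamma_{s+1}=\Gamma_s+n_sa_s$, $a_{s+1}=a_s+n_s$ and $\Gamma_s\le a_s^2$. Hence $\Gamma_s/a_s$ is nondecreasing where it is defined, and (10) reduces to the case $s=L$. This is the stated inequality.

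Finally, $\tau_1=0$, and $\tau_{L-1}(n)/n\le(D-2)/2$ with equality for $L\ge D$. The inequality $(D-2)/2\le H-M-1$ is equivalent to $H\ge M+N/3$.

(Q.E.D.)

## 6 Networks with hidden thresholds

The weight (6) need not be invariant under rotations of $A_1$, even when $\varphi$ is isotropic. The data determine $b$, and $b$ carries information about the vector $A_1\beta$. We therefore need to locate $F$ relative to $\operatorname{Im}A_1$.

Apply Theorem 2 to $W^T$. This gives a second representation of the same measure $\Lambda$, which we call the *row representation*. It uses the pairs $(i,s)$ with $2\le s\le L+1$ and $i\ge H_s$, ordered within a level by increasing $s$. Let $e^*_s$ count the pairs of layer $s$ among the first $N'$. The spaces
$$K^*_s(A)=(\operatorname{Im}A_1\cdots A_{s-1})^\perp\subset\mathbf R^{N'}$$
have dimension $e^*_2+\dots+e^*_s$. Layer $s$ contributes $e^*_s$ rows of length $H_s-r-\sum_{t>s}e^*_t$. Let $U(A)$ be the space $K^*_s(A)$ spanned by the directions of the rows shorter than $M'$.

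The two diagrams can differ. The following lemma connects them.

**Lemma 4.** Suppose that each of the two diagrams has a unique shortest column, and that these columns have the same length $c<N'$. Let $k(A)$ be a unit vector spanning the smallest nonzero $K_s(A)$. Then $\Theta k(A)\perp U(A)$ holds $\Lambda$-almost everywhere.

(Proof)

Let $F$ have column lengths $\ell_1\le\ell_2\le\cdots$ in an orthonormal basis $k_1,k_2,\dots$. For a standard Gaussian element $\Theta$ of $F$,
$$E|\Theta k|^2=\sum_j\ell_j(k\cdot k_j)^2 .$$
Integrate $|\Theta k(A)|^2-c$ against $\Lambda$, with the standard Gaussian weight and with $A$ in a compact set. In the representation of Theorem 2 we have $k(A)=\pm k_1$, so the integral is zero.

In the row representation, each $F$ contributes a nonnegative amount, which vanishes only if $k(A)=\pm k_1$. So this equality holds almost everywhere there too. The shortest column misses every row that is not full, and hence $\Theta k_1\perp U(A)$.

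(Q.E.D.)

Let $g'=\lfloor(M+N-H_2)_+^2/4\rfloor$. By Theorem 5, this is the gain at rank 0 of the three-layered network with widths $N,H_2,M$. By (4), $g_0\ge g'$. The inequality is strict exactly when the layers $3,\dots,L$ lower the learning coefficient.

**Theorem 6.** The network with hidden thresholds is uniformly efficient if and only if either

- $g_0=0$, or
- $g_0=g'$ and $H_2\ge M+2$.

If $g_0>g'$, there is an $\omega_0$ at which the supremum of $\lambda(\omega_0;\eta)$, over $\eta$ and over the isotropic priors covering $\omega_0$, is infinite.

(Proof)

If $g_0=0$, then every $g_r=0$ by (4). So (7) is Lebesgue measure and $\lambda(\omega_0;\eta)=d/2$.

For $L\ge3$, put $h=\min_{3\le s\le L}H_s$ and $\ell=(h-H_2+1)_+$. Layers 1 and 2 have $h-N+1+\ell$ pairs of level at most $h$. By (4), $g_0>g'$ if and only if this number is less than $M$, that is,
$$r_0:=M+N-h-\ell-2\ge0 .$$
In the row representation, exactly $h-M+\ell$ pairs precede the first pair from the layers $3,\dots,L$.

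*Step 1: the diagram when $g_0=g'$.* If $L\ge3$, then $r_0<0$, so $N'\le h-M+\ell+1$. Hence at most one pair from the layers $3,\dots,L$ is selected. Its row has length $h-r-(h-M)=M'$ and is full.

So, for every $L$ and $r$, only the rows of layer 2 can be short. Either $g_r=0$, or the row representation has
$$F=\{\Theta:\Theta P\perp K_2^*(A)\},\qquad p+p^*=N'+M-H_2,\qquad g_r=pp^*,\tag{11}$$
where $P\subset\mathbf R^{M'}$ is a subspace, $p=\dim P$ and $p^*=\dim K^*_2(A)$.

*Step 2: sufficiency.* Let $g_0=g'$, $H_2\ge M+2$ and $g_r>0$. The measure $\Lambda$ is invariant under $O(N')$, so we may take the measure $\sigma$ of the row representation to be invariant. By (6) and (7), the $W$-part of $\mu$ is a mixture of the measures
$$\int_{O(N')}\varphi(A,\ b_0-QA_1\beta,\ B_2,\dots,B_L)\ \mathrm{Leb}_{QF}\ dQ .$$
Let $v$ be the component of $A_1\beta$ in $\mathbf R^{N'}$. The weight depends on $Q$ only through $Qv$. Hence this measure is a mixture of rotations of the average of $\mathrm{Leb}_F$ over the stabilizer of $v$.

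Since $v\perp K^*_2(A)$, the row in the direction $v$ is unconstrained in (11). If $v\ne0$, apply Lemma 3 to the other $n=N'-1$ rows, with $\alpha_1=\dots=\alpha_p=p^*$. For $j\le p$ it gives
$$\gamma_j=p^*(p+p^*+2-N')=p^*(M+2-H_2)\le0 .$$
If $v=0$, we use $n=N'$ and obtain a smaller value. Lemma 1(2) now gives uniform efficiency.

*Step 3: the diagrams in the remaining cases.*

(a) Let $g_0>g'$ and take $r=r_0$, so that $N'=h-M+\ell+2$. The row representation selects the first $h-M+\ell$ pairs and two more of level $h$. These two give rows of lengths $M'-1$ and $M'$. Thus
$$\dim K_2^*=\ell,\qquad \dim U=\ell+1,$$
and there is a unique shortest column, of length $N'-\ell-1=h-M+1$.

In Definition 3 we have $M'=h-N+\ell+2$, so the selection ends at level $h$. The last active layer has width $h$ and $e_s=1$. Its column has length $h-M+1$. Any other active hidden layer $t$ has
$$c_t\ge H_t+e_t-M+1,$$
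with equality only if no active layer lies between the two. The next pair selected at level $h$ belongs to the preceding active layer, which therefore has $H_t+e_t=h+1$. So all other columns are longer, and Lemma 4 applies.

(b) Let $g_0=g'>0$ and $H_2\le M+1$. Take $r=M+N-H_2-2$, so that $N'\in\{2,3\}$. By (4), $g_r\ge1$, and (11) gives $p=p^*=1$. Both diagrams miss exactly one box. So Lemma 4 applies, with $U=K_2^*$.

*Step 4: construction of the prior.* The $A$-marginal of $\Lambda$ is carried by a set on which all $K_s$ and $K_s^*$ have constant dimension. On this set, $\pm k(A)$ and $U(A)$ are continuous. Choose $A^0$ in this set and in the support, and put $k=k(A^0)$.

Choose $v\ne0$ in $\mathbf R^{N'}$ with $v\perp K_2^*(A^0)$. In case (a), choose it in $U(A^0)$, which is possible because $K_2^*\subsetneq U$. Then $v=A_1^0B_2^0$ for some $B_2^0$. Set the other thresholds to zero. The resulting parameter realizes $\omega_0=(W_0,v)$.

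Let $\varphi$ be a bump function at this parameter, averaged so as to be isotropic. Then $\varphi_v(A^0)>0$. As the bump shrinks, the points with $W=W_0$ and $\varphi_v(A)>0$ approach the set
$$\{(QA^0_1,A^0_2,\dots,A^0_L):\ Q\in O(N'),\ Qv=v\}.$$
Let $\mu^*$ be a subsequential limit of the normalized measures (7). By Lemma 4, it is a mixture of Lebesgue measures on subspaces, on each of which $\Theta k\perp QU(A^0)$ for some such $Q$. It is also invariant under these $Q$.

In case (a), we have $v\in QU(A^0)$. So $\mu^*$ is carried by the hyperplane $v^T\Theta k=0$, and Lemma 1(4) and (1) give the infinite supremum.

In case (b), each subspace is the whole hyperplane $\Theta k\perp QU(A^0)$. If $N'=2$, these hyperplanes coincide and Lemma 1(4) applies. If $N'=3$, then by Lemma 3, $\mu^*$ has density proportional to $|z|^{-1}$, where $z\in\mathbf R^2$ is the projection of $\Theta k$ onto $v^\perp$. Since $\Delta|z|^{-1/2}=\frac14|z|^{-5/2}>0$, Lemma 1(3) applies. In both situations, Lemma 1(1) shows that uniform efficiency fails.

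(Q.E.D.)

**Example 1.** Let $M=N=30$ and $H=36$, so that $d/2=465$.

| $L$ | $\lambda$ at rank 0 (both models) | Uniformly efficient without hidden thresholds | Uniformly efficient with hidden thresholds |
|---|---|---|---|
| 2 | 393 | yes | yes |
| 3 | 369 | yes | no |
| 4 | 357 | no | no |

**Remark 2.** Without isotropy, every network with $g_0>0$ would fail. Take $r=M+N-2-\min_{2\le s\le L}H_s$. Then $g_r=1$ by (4), so Lemma 4 applies. Shrinking a bump without averaging it gives a limit carried by one hyperplane.

## 7 Weight decay priors

The priors in the necessity proofs were built for the purpose. We now show that depth can cause a loss for standard priors too. Call $\varphi$ a *weight decay prior* if it is positive at the origin and depends only on the norms $\|A_s\|$ and $\|B_s\|$. A smoothly truncated Gaussian is an example.

**Theorem 7.** Let $M=N$, let all hidden widths equal $H$, and let $L\ge D=2N-H\ge2$. Suppose that
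$$4N(4D+1-3N)>3D(D-1).\tag{12}$$
Then, for every weight decay prior, with or without hidden thresholds,
$$\lambda\big(0;(tI,0)\big)>d/2\qquad\text{for all large }t .$$
Condition (12) holds whenever $N\le H\le\frac23(\sqrt7-1)N$. In particular, it holds for networks of constant width.

(Proof)

The tangent measure at $0$ is invariant under rotations on both sides. By the proof of Theorem 5, $\alpha_j=(D-j)_+$ and $g_0=\binom D2$. So its density is proportional to
$$\bar f(\Theta)=\int_{O(N)}f(\Theta Q)\,dQ,$$
which is smooth near $I$, with $\bar f(I)=1$. Invariance and homogeneity give $\nabla\bar f(I)=-(g_0/N)I$. By (8),
$$\Delta\bar f(I)=\sum_j\gamma_j=\binom D3-(N-D-1)\binom D2=\frac{g_0(4D+1-3N)}3 .$$
Therefore
$$4\Delta\sqrt{\bar f}\,(I)=2\Delta\bar f(I)-\frac{g_0^2}N=\frac{g_0}{6N}\big[4N(4D+1-3N)-3D(D-1)\big],$$
and Lemma 1(3) applies. The bracket exceeds $16ND-12N^2-3D^2$, which is nonnegative for $(8-2\sqrt7)N/3\le D\le N$. This is the stated range of $H$.

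(Q.E.D.)

**Example 2.** Let $M=N=15$ and $H=17$, with thresholds and a weight decay prior. For $L=2$, the proof of Theorem 6 gives $\lambda(0;\eta)<d/2$ for every $\eta$. For $L=13$, the learning coefficient is smaller. However, (12) reads $480>468$, so $\lambda(0;\eta)>d/2$ for some $\eta$.

## 8 Conclusion

The learning coefficient of a deep linear network records the area of a Young diagram. Whether the gain is free depends on the shape of that diagram and, when there are hidden thresholds, on its position relative to the image of the output matrix. Two networks can therefore have the same $\lambda$ and $\theta$ at every true parameter, while one is uniformly efficient and the other admits arbitrarily large losses.

Theorems 4 and 6 concern all isotropic priors at once, and perturbations of order $1/\sqrt n$. We have not treated hidden layers narrower than the input or the output. For a single weight decay prior, the exact boundary also remains open. With $M=N$, large depth and no hidden thresholds, we have shown that there is a loss for $H\le1.097N$ and none for $H\ge4N/3$.

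## References

[1] M. Aoyagi. Singular leaning coefficients and efficiency in learning theory. arXiv:2501.12747, 2025.

[2] M. Aoyagi. Consideration on the learning efficiency of multiple-layered neural networks with linear units. *Neural Networks*, 172:106132, 2024.

[3] M. Aoyagi and S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks*, 18:924–933, 2005.

[4] D. H. Armitage and S. J. Gardiner. *Classical Potential Theory*. Springer, 2001.

[5] E. I. George. Minimax multiple shrinkage estimation. *Annals of Statistics*, 14:188–205, 1986.

[6] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Annals of Mathematics*, 79:109–326, 1964.

[7] T. Matsuda and F. Komaki. Singular value shrinkage priors for Bayesian prediction. *Biometrika*, 102:843–854, 2015.

[8] T. Matsuda and W. E. Strawderman. Estimation under matrix quadratic loss and matrix superharmonicity. arXiv:2005.12479, 2020.

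[9] S. Nakajima and S. Watanabe. Variational Bayes solution of linear neural networks and its generalization performance. *Neural Computation*, 19:1112–1153, 2007.

[10] S. Pepin Lehalleur and R. Rimányi. Geometry of the fibers of the multiplication map of deep linear neural networks. arXiv:2411.19920, 2024.

[11] C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151, 1981.

[12] J. Tian. Small-ball asymptotics of Gaussian matrix products: Open Fermi shells and the Grassmannian. arXiv:2611.22414, 2026.

[13] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[14] S. Watanabe and S. Amari. Learning coefficients of layered models when the true distribution mismatches the singularities. *Neural Computation*, 15:1013–1033, 2003.
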